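# From Braids to Whips: strands, nesting and Trial-and-Error

Claude

*Autonomous unpublished manuscript*

**Abstract: Berthier proved that zt-braids reproduce every elimination made by Trial-and-Error (T&E), while zt-whips, their continuous special case, do not. We determine how much continuity can be kept. In any finite CSP, and for any theory of monotone elimination rules, a trial with at most s·d(d+1)/2 + d steps can be rewritten as a braid nested to depth d, each sequence of which has at most s continuous strands. The rewriting makes no additional hypothesis, but it may repeat steps. In particular, whips nested to depth at most √(2n) replace any trial of n steps. For the Basic Resolution Theory, the threshold is exact for all s and d, even on instances with a unique solution; a length exponential in d can be necessary; and logarithmic depth suffices when the constraint graph is planar. Finally, for any finite binary constraint language whose unsolvable instances are all refuted by T&E, we prove that ordinary zt-whips also refute them all.**

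**Keywords:** constraint satisfaction problem, resolution rule, whips, braids, confluence, Trial-and-Error, constraint language, bounded width.

## I. INTRODUCTION

In the pattern-based approach to the Constraint Satisfaction Problem (CSP) [1, 2], each elimination is justified by a pattern of candidates. In a whip, every cell is attached to the one just before it. A braid drops this continuity and may attach a cell to any earlier one. The main theorem of [2] states that braids are exactly as strong as T&E, the procedure known in satisfiability as failed-literal elimination [4]. Whips are weaker.

Berthier's book [3] extends the theorem to g-braids, to braids containing Subsets or inner braids, and to two levels of T&E. As far as we know, no version bounds the loss of continuity. We strengthen the theorem in this respect, in two ways.

The first applies to any instance of any finite CSP. We divide a braid into continuous strands and allow a candidate to be discarded by an auxiliary braid, which is forgotten after use. Theorem 1 gives a trade-off between the number of strands and the depth of nesting. Its case of depth 1 contains the theorem of [2], and Theorem 2 shows that, for the basic rules, it cannot be improved by a single step. Unlike the inner patterns of [3, chapter 11], our auxiliary braids assume nothing new. Forgetting and recomputing is a classical idea from pebble games [6], and continuity resembles the connection condition of tableau calculi [5].

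The second compares procedures by the constraint languages they decide, as in [7]. Theorem 4 states that, for finite binary languages, braids can be replaced by the plain zt-whips of [2], with no nesting. The closest result, on which our proof relies, is due to Kozik [8, 9]. It concerns the propagation of *sets* of values along paths, whereas a whip only propagates single values.

Sections II and III give the definitions and the confluence property. Section IV proves the trade-off and section V its optimality. Section VI treats planar CSPs and section VII constraint languages.

## II. STEPS AND TRIALS IN A GENERAL CSP

We view a CSP as a finite set of *labels*, covered by subsets called *variables*, with a symmetric and irreflexive relation of being *linked*. Different labels of one variable are linked. We write $N(R)$ for the set of labels linked to $R$. A solution is a set of pairwise unlinked labels meeting every variable.

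A knowledge state is represented by the set $K$ of eliminated labels, to which the symbol $\bot$ is added when a contradiction is found. The other labels are the *candidates*. An asserted value thus remains as the only candidate of its variable.

Definition: a *step* $\sigma$ consists of a set of labels $D(\sigma)$, its *premise*, and a set $E(\sigma)$ of labels and possibly $\bot$, its *conclusion*. It must be valid: a solution avoiding $D(\sigma)$ avoids $E(\sigma)$, and there is no such solution if $\bot\in E(\sigma)$.

The Basic Resolution Theory (BRT) consists of the steps

$$[V,R]=(V\setminus\{R\},\,N(R)) \qquad\text{and}\qquad [V]=(V,\{\bot\}),$$

where $V$ is a variable and $R\in V$. The first, called a *cell*, asserts a Single and propagates it. The second detects a contradiction.

A *theory* $T$ is any set of steps containing BRT. For a set $P$ of steps, $\mathrm{cl}_P(X)$ is the least superset of $X$ that contains the conclusion of a step of $P$ whenever it contains its premise. A state $K$ is *stable* for $T$ if $\mathrm{cl}_T(K)=K$ and $\bot\notin K$.

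Definition: in a stable state $K$, T&E($T$) eliminates a candidate $Z$ if $\bot\in\mathrm{cl}_P(K\cup N(Z))$ for some $P\subseteq T$. We call $P$ a *trial* of *size* $|P|$. T&E alone means T&E(BRT).

Any elimination rule that remains applicable when further candidates disappear can be written as a set of steps. This covers grouped Singles and Subsets. It also covers any depth of T&E: to go one level deeper, add the steps $(D,\{Z\})$ with $D$ minimal such that $\bot\in\mathrm{cl}_T(D\cup N(Z))$.

We recall the patterns of [2]. A *zt-braid* with target $Z=R_0$ is a sequence of candidates $L_1,R_1,\dots,L_{m-1},R_{m-1},L_m$, with $L_k$ and $R_k$ in a variable $V_k$, such that:

– each $L_k$ is linked to one of $R_0,\dots,R_{k-1}$;

– for $k<m$, $R_k$ is the only candidate of $V_k$ linked to none of $R_0,\dots,R_{k-1}$;

– every candidate of $V_m$ is linked to one of $R_0,\dots,R_{m-1}$.

It is a *zt-whip* if its candidates are all different and each $L_k$ is linked to $R_{k-1}$.

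***Lemma 1: let K be stable for BRT. If a candidate Z has a trial of size n in BRT, it is the target of a zt-braid of length at most n. If the variables of the CSP are disjoint, the variables of this braid and that of Z can be taken all different.***

Proof: this is the argument of [2]. Starting from $K\cup N(Z)$, apply the steps of the trial one at a time, skipping cells that exclude nothing new. Stop as soon as all the labels of some variable $V_m$ are excluded. At most $n-1$ cells $[V_k,R_k]$ have been applied, and no $R_k$ was excluded when its cell was applied.

By stability, neither $V_k\setminus\{R_k\}$ nor $V_m$ is contained in $K$, which provides the $L_k$. The labels $R_0,\dots,R_{m-1}$ are different and pairwise unlinked, so none is ever excluded. The last assertion follows. qed.

## III. NESTED BRAIDS IN A GENERAL CSP

*A. Definition of (s, d)-braids*

Definition: a *strand* is a sequence of steps in which the premise of each step but the first shares a label, called a *joint*, with the conclusion of the preceding step.

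Definition: let $s,d\ge1$, let $X$ be a set of labels and let $C$ be a label or $\bot$. An *(s, d)-derivation of C from X* has a *main sequence* $\sigma_1,\dots,\sigma_m$, which is a concatenation of at most $s$ strands and satisfies $C\in E(\sigma_m)$. Put

$$X_k=X\cup E(\sigma_1)\cup\dots\cup E(\sigma_{k-1}).$$

Each label of $D(\sigma_k)\setminus X_k$, called *missing* at $\sigma_k$, must have its own *auxiliary* $(s,d-1)$-derivation from $X_k$. When $d=1$, no label may be missing.

Definition: an *(s, d)-braid* over $T$ with target $Z$, in state $K$, is an $(s,d)$-derivation of $\bot$ from $K\cup N(Z)$ with steps in $T$. It is *strict* if all its joints can be chosen among the candidates. A strict $(1,d)$-braid is a *whip nested to depth d*.

Thus a zt-whip is a strict $(1,1)$-braid, and a zt-braid of length $m$ is an $(m,1)$-braid.

The steps *visible* at $\sigma_k$ are $\sigma_1,\dots,\sigma_{k-1}$ and, if this sequence is auxiliary to some step, those visible at that step. They lie on at most $sd$ strands.

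We *flatten* a derivation by writing, recursively, the auxiliary derivations of each step just before it. Its *length* is the number of terms of the resulting sequence.

***(s, d)-braid rule: the target of an (s, d)-braid over T can be eliminated. In a stable state, T&E(T) eliminates it.***

Proof: in the flattened sequence, every premise is covered by $K\cup N(Z)$ and the earlier conclusions. Hence $\bot\in\mathrm{cl}_T(K\cup N(Z))$. qed.

*B. The confluence property*

***Proposition: for any T, s, d and m ≤ ∞, the rules of T together with the rule for (s, d)-braids of length at most m have the confluence property: any two resolution paths from one state can be extended to a common state.***

Proof: whether a sequence is a strand does not depend on the state. A derivation from $X$ therefore gives one from any larger set, by dropping the auxiliary derivations that are no longer needed. So every rule remains applicable as $K$ grows, and two paths can both be extended to the union of their last states. qed.

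Strictness can be lost when a joint is eliminated, which is why it is not part of this rule. Our upper bounds produce strict braids, and our lower bounds hold without assuming strictness.

## IV. NESTED BRAIDS VS TRIAL-AND-ERROR IN A GENERAL CSP

*A. The trade-off theorem*

Put
$$F(s,d)=s\,\frac{d(d+1)}2+d,$$
so that $F(s,0)=0$ and $F(s,d)=F(s,d-1)+sd+1$.

***Theorem 1: for any instance of any finite CSP, any theory T and any s, d ≥ 1, an elimination made by T&E(T) with a trial of size n ≤ F(s, d) can be made by a strict (s, d)-braid using only the steps of this trial. If their premises have at most κ labels, its length is at most $(n(\kappa+1))^d$. In particular, any trial of size n can be replaced by a whip nested to depth at most $\sqrt{2n}$.***

The proof uses ranks. Given a set $X$ and a set $P$ of steps, put $X^0=X$. Obtain $X^r$ from $X^{r-1}$ by adding the conclusions of all the steps of $P$ whose premise lies in $X^{r-1}$. The *rank* of a label, or of $\bot$, is the least $r$ for which it is in $X^r$. The rank of a step is the least $r\ge1$ for which its premise lies in $X^{r-1}$. Enlarging $X$ never increases a rank.

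An element of rank $r\ge1$ belongs to the conclusion of a step of rank exactly $r$. A step of rank $r\ge2$ has in its premise a label of rank exactly $r-1$. Going backwards from an element $C$ of rank $h\ge1$, we obtain a strand $\sigma_1,\dots,\sigma_h$ in which $\sigma_i$ has rank $i$, the joints lie outside $X$, and $C\in E(\sigma_h)$. We call it a *critical strand* for $C$.

***Lemma 2: an element C of rank h, with 1 ≤ h ≤ d, has a (1, d)-derivation from X with steps in P and joints outside X.***

Proof: use induction on $d$, with a critical strand as main sequence. A label missing at $\sigma_i$ has rank at most $i-1\le d-1$ relative to $X$, hence also relative to $X_i$. For $d=1$ there is no such label. qed.

***Lemma 3: if $C\in\mathrm{cl}_P(X)\setminus X$ and |P| ≤ F(s, d), then C has an (s, d)-derivation from X with steps in P and joints outside X.***

Proof: use induction on $d$. For $d=0$, $P$ is empty and there is no such $C$.

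For $d\ge1$, we build the main sequence strand by strand. Start with $X'=X$ and $P'=P$. Take a critical strand $\sigma_1,\dots,\sigma_h$ for $C$ relative to $X'$ and $P'$.

– If $h\le d$, or if $s-1$ strands have already been written, write the whole strand and stop.

– Otherwise write only $\sigma_1,\dots,\sigma_d$. Add their conclusions to $X'$, remove these steps from $P'$, and start again.

In the second case $C$ is still outside $X'$, because its rank exceeded $d$. It is still in $\mathrm{cl}_{P'}(X')$, because the conclusions of the removed steps are in $X'$. We therefore obtain at most $s$ strands, the last of which concludes $C$.

Consider a label $L$ missing at the $i$-th step $\sigma_i$ of one of these strands. Let $X'$ and $P'$ be the sets used to choose that strand. We must derive $L$ at depth $d-1$ from
$$X''=X'\cup E(\sigma_1)\cup\dots\cup E(\sigma_{i-1}).$$
The rank of $L$ is at most $i-1$. If $i\le d$, Lemma 2 applies.

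If $i>d$, this strand is the $s$-th, so $|P'|=|P|-(s-1)d$. The label $L$ follows from $X'$ by steps of rank less than $i$, hence without $\sigma_i$. The conclusions of $\sigma_1,\dots,\sigma_{i-1}$ are already in $X''$. Therefore $L\in\mathrm{cl}_{P''}(X'')$, where $P''=P'\setminus\{\sigma_1,\dots,\sigma_i\}$. Since
$$|P''|\le F(s,d)-(s-1)d-(d+1)=F(s,d-1),$$
the induction hypothesis applies. qed.

Proof of Theorem 1: apply Lemma 3 to $X=K\cup N(Z)$ and $C=\bot$. The joints are outside $K$, so the braid is strict.

No main sequence in the construction repeats a step. The greatest length $\ell_d$ at depth $d$ thus satisfies $\ell_0=0$ and $\ell_d\le n(1+\kappa\ell_{d-1})$, which gives the stated bound.

Finally, for $d=\lfloor\sqrt{2n}\rfloor$ we have $2n\le d^2+2d\le 2F(1,d)$. qed.

*B. Comments on the theorem*

With the rule of section III, the theorem shows that nested whips over $T$ make exactly the eliminations of T&E($T$). They therefore solve the same instances.

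Without nesting, $F(s,1)=s+1$: a trial of size $n\ge2$ may call for $n-1$ strands. With $s=1$, at most $\sqrt{2n}$ strands are visible at any time. Depths 2, 3 and 4 cover all zt-braids of lengths up to 5, 9 and 14.

In Sudoku, the target and the right-linking candidates given by Lemma 1 occupy different cells of the grid. On a grid of side $g$, depth $\sqrt2\,g$ is therefore enough for any T&E elimination.

## V. OPTIMALITY OF THE TRADE-OFF

***Theorem 2: take T = BRT and s, d ≥ 1.***

***(a) Some instance with a unique solution is solved by BRT and two trials of size F(s, d) + 1, although its initial state is stable and contains no (s, d)-braid, whatever the target.***

***(b) If d ≥ 4, some instance with a unique solution is solved by BRT and two trials of size at most F(s, d), although its initial state is stable and every (s, d)-braid in it has length at least $(sd)^{\lfloor d/4\rfloor}$.***

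*A. The instances*

Choose $h\ge1$ and widths $w_1,\dots,w_h\ge2$. Form a graph with a root in layer 0 and $w_i$ nodes in layer $i$. The *children* of a node are all the nodes of the next layer. Take two copies $G_1,G_2$ of this graph.

The variables are disjoint. They are $U=\{Z_1,Z_2,Y\}$, $U'=\{Y',Q,Q'\}$, and one variable $V_v$ for each node $v$, containing:

– a label $R_v$, unless $v$ is a root;

– two *twins* $L_{uv},L'_{uv}$ for each child $u$ of $v$;

– two twins $L_v,L'_v$ if $v$ is in layer $h$.

Choose one twin label in each $V_v$ and call the set of these labels $S$. The links between different variables are as follows:

– $R_u$ is linked to all the $L_{uv}$ and $L'_{uv}$;

– $Z_c$ is linked to $L_v$ and $L'_v$ for every $v$ in layer $h$ of $G_c$;

– $Y$ is linked to $Q$ and $Q'$;

– $Y'$ is linked to all the labels of the $V_v$ that are outside $S$.

The initial state is $K=\emptyset$. It is stable because every variable has at least two labels.

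Assuming $Z_c$ asserts the $R_v$ of $G_c$ layer after layer and empties the variable of the root. This is a trial of size $n=1+\sum w_i$. Once $Z_1$ and $Z_2$ are eliminated, BRT asserts $Y$, $Y'$ and $S$. These labels are pairwise unlinked, so they form the unique solution.

In the initial state, T&E eliminates no other label. Indeed, $Y$ and $Y'$ belong to the solution. For any $C\notin\{Z_1,Z_2,Y,Y'\}$, the set $N(C)$ leaves at least two labels in every variable except that of $C$, so the trial goes no further. We need therefore only consider braids with target $Z_1$, the case of $Z_2$ being identical.

Call *regular* the step $[U,Z_1]$ and the cells $\rho_v=[V_v,R_v]$ of $G_1$. For a set $A$ of non-root nodes of $G_1$, put
$$X(A)=N(Z_1)\cup\bigcup_{v\in A}N(R_v).$$

*Fact 1: a step with premise in $X(A)$ is $[U,Z_1]$, or $\rho_v$ with $v\in A$, or a step on a variable $V_v$ of $G_1$ such that all the children of $v$ are in $A$. In the last case it is $\rho_v$, unless $v$ is the root.*

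Indeed, $X(A)$ omits $Z_1$, $Q$, $Q'$, all the $R_v$ and all the labels of $G_2$. If neither $v$ nor its child $u$ is in $A$, it also omits both $L_{uv}$ and $L'_{uv}$.

*Fact 2: a strand of regular steps involves at most one node of each layer.*

Indeed, the only regular steps whose premise meets $N(R_u)$ are $\rho_u$ and the cells of the parents of $u$.

In a braid, a node $v$ is *visible* where some occurrence of $\rho_v$ is. An occurrence of $\rho_v$ is *fresh* if $v$ is not visible at it. The steps of the outermost sequence have *level* 1, those of its auxiliary sequences have level 2, and so on.

*B. Proof of (a)*

Take $h=d$ and $w_i=is+1$, so that $n=F(s,d)+1$. Suppose $Z_1$ is the target of an $(s,d)$-braid. We prove by induction along the flattened sequence that *every step is regular, and every fresh cell of level $j$ has its node in a layer numbered at least $j$.* This is a contradiction, since no regular step concludes $\bot$.

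Let $\sigma$ have level $j$ and assume the claim for all earlier terms. Let $A$ be the set of nodes visible at $\sigma$. Let $B$ consist of $A$ and the nodes whose cells end the auxiliary derivations of $\sigma$. Then $D(\sigma)\subseteq X(B)$.

For a node of $B\setminus A$, the first occurrence of its cell in the corresponding auxiliary sequence is fresh and has level $j+1$. So its layer is numbered at least $j+1$.

For a node of $A$ in layer $i$, the first occurrence of its cell visible at $\sigma$ is fresh, so it has level at most $i$. The visible steps of level at most $i$ lie on at most $is$ strands. By Fact 2, $A$ has at most $is<w_i$ nodes in layer $i$.

Hence $B$ omits a node in each of the layers $1,\dots,j$. By Fact 1, $\sigma$ is $[U,Z_1]$, or $\rho_v$ with $v\in B$, or $\rho_v$ with $v$ in a layer numbered at least $j$. If $\sigma=\rho_v$ is fresh, then $v\notin A$, and the claim follows. qed.

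*C. Proof of (b)*

Put $k=sd$, $h=\lfloor d/4\rfloor$ and $w_i=2k$. Then $n\le1+sd^2/2\le F(s,d)$.

Let $\tau$ be the first irregular step of a flattened $(s,d)$-braid with target $Z_1$. By Fact 1, it is a step on the variable of the root. Count it as fresh. We show by induction along the sequence, up to $\tau$, that a fresh step for a node $v$ of layer $i$ contributes at least $k^{h-i}$ terms, its auxiliary derivations included.

This is clear for $i=h$. For $i<h$, the visible steps are regular and lie on at most $k$ strands. By Fact 2, at least $k$ children $u$ of $v$ are not visible. For each of them, at least one of $L_{uv},L'_{uv}$ is missing and has its own auxiliary derivation.

That derivation is made of regular steps, so it ends with $\rho_u$ or $\rho_v$. The first occurrence of this cell in its main sequence is fresh and contributes at least $k^{h-i-1}$ terms. Summing over the $k$ children completes the induction. For $\tau$, we obtain $k^h$ terms. qed.

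On these instances $n\le k^2$ and $\kappa\le4k$, so Theorem 1 gives a length of at most $k^{5d}$. Its length bound is thus optimal up to a constant factor in the exponent.

## VI. NESTED WHIPS IN A PLANAR CSP

From now on $T$ is BRT and the variables are disjoint. The *constraint graph* joins two variables when they contain linked labels.

Definition: take a zt-braid given by Lemma 1, with $Z=R_0\in V_0$. Its *dependency graph* has nodes $0,\dots,m$, and an arc $i\to j$ whenever $i<j$ and a candidate of $V_j$ is linked to $R_i$. Node $j$ stands for the step $[V_j,R_j]$ if $0<j<m$, and for $[V_m]$ if $j=m$.

With its orientation forgotten, this is a subgraph of the constraint graph. A directed path avoiding node 0 is a strand whose joints are candidates.

***Theorem 3: if the variables are disjoint and the constraint graph is planar, an elimination made by T&E with a trial of size n can be made by a whip nested to depth at most $2\log_{3/2}n+2$.***

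We use the fundamental-cycle separator of Lipton and Tarjan [10, proof of Lemma 2]: *given a rooted spanning tree of a connected planar graph with ν vertices, there are two tree paths ending at the root whose removal leaves components of at most 2ν/3 vertices.* The idea of making such paths directed comes from Thorup [11].

Proof: delete node 0 from the dependency graph. A *task* $(g,A)$, where $g\notin A$, asks for a derivation with $s=1$ that ends with step $g$. It starts from $K\cup N(Z)$ together with the conclusions of the steps in $A$. The *region* of the task is the set of nodes having a directed path to $g$ that avoids $A$. Regions are connected. We must carry out the task $(m,\emptyset)$.

Any directed path $\pi$ in the region that ends at $g$ can serve as main sequence. Consider a node $u$ of $\pi$, and let $A'$ consist of $A$ and the nodes of $\pi$ before $u$. A label missing at $u$ is linked to some $R_w$ with $w\to u$ and $w\notin A'$. It gives the subtask $(w,A')$. The new region lies in the old one. It is disjoint from $\pi$, because its nodes avoid $A'$ and are smaller than $u$.

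Let the region of $(g,A)$ have $\nu$ nodes. Choose a spanning tree of it directed towards $g$, and let $\pi_1,\pi_2$ be the two separating paths. Use $\pi_1$ as main sequence.

Consider a subtask $(w,A')$. The nodes of $\pi_2$ outside $\pi_1$ form an initial segment of $\pi_2$ that avoids $A'$. The region of the subtask therefore meets $\pi_2$ in an initial segment. As main sequence of the subtask, use this segment continued to $w$, or $w$ alone if the segment is empty.

After these two levels, every region is connected and avoids $\pi_1\cup\pi_2$. It thus has at most $2\nu/3$ nodes, and the bound follows by induction. qed.

## VII. WHIPS VS TRIAL-AND-ERROR FOR A CONSTRAINT LANGUAGE

*A. The zt-whips versus T&E theorem*

Definition: a *finite binary language* $\Gamma$ is a finite set of unary and binary relations on a finite domain. An instance of $\Gamma$ is any finite set of variables with constraints taken from $\Gamma$.

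The labels of an instance are the pairs (variable, value). Constraints involving only one variable are called *local* and determine the initial state. Two labels of different variables are linked when a constraint forbids the pair. A procedure *refutes* an instance if it derives $\bot$.

***Theorem 4: let Γ be a finite binary language whose unsolvable instances are all refuted by BRT and T&E. Then they are all refuted by BRT and zt-whips, in whatever order these rules are applied until quiescence.***

The converse is immediate. For the proof, we unfold an instance on which whips are stuck into an instance made of long cycles, on which T&E is stuck too.

*B. Two lemmas*

A *cactus* is a graph in which no two different cycles share an edge.

***Lemma 4: suppose the constraint graph is a cactus, and T&E eliminates some candidate in a stable state. Then there is a zt-braid in this state that has length m = 1, or whose dependency graph consists exactly of two internally disjoint directed paths from 0 to m.***

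Proof: take a trial of least size $m$ over all targets, and the braid given by Lemma 1. Suppose $m\ge2$. Every node but 0 has an incoming arc. Every node but $m$ has an outgoing arc, since a cell without one could be dropped. So every arc lies on a directed path from 0 to $m$.

For each $0<k<m$ there is an arc $i\to j$ with $i<k<j$. Otherwise the steps $k+1,\dots,m$ would be a smaller trial for $R_k$. (Such a node would be a unique implication point in the sense of [12].) Hence no node separates 0 from $m$.

There are therefore two internally disjoint directed paths from 0 to $m$. If $0\to m$ is an arc, take it together with a path through node 1. Otherwise apply Menger's theorem.

These paths form a cycle. Any further arc would lie on a path joining two different nodes of the cycle, with no edge or inner node on the cycle. This is impossible in a cactus. qed.

Definition: in a given state, write $C\Rightarrow C'$ if every candidate of the variable of $C'$, other than $C'$, is linked to $C$.

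***Lemma 5: let K be a stable state containing no zt-whip. If $C_0$ is a candidate and $C_0\Rightarrow C_1\Rightarrow\dots\Rightarrow C_r$, then the $C_i$ are pairwise unlinked candidates. In particular, two of them that lie in one variable are equal.***

Proof: take a counterexample with $r$ least, and let $V_i$ be the variable of $C_i$. Then $C_0,\dots,C_{r-1}$ are pairwise unlinked candidates. Moreover, $C_r$ is eliminated or linked to $C_0$, for otherwise we could start the path later.

The labels $C_0,\dots,C_{r-1}$ are different, since a loop could be cut out. So their variables are different. Also $V_r\ne V_i$ for $i<r$. Otherwise $C_i$ would be a candidate of $V_r$ other than $C_r$, hence linked to $C_{r-1}$.

Each $V_k$ with $1\le k\le r$ has a candidate $L_k\ne C_k$. If not, stability gives $N(C_k)\subseteq K$, so $V_{k+1}$ has no candidate other than $C_{k+1}$, and so on. We reach $V_r\setminus\{C_r\}\subseteq K$ and $N(C_r)\subseteq K$. Then $C_r$ is a candidate not linked to $C_0$, contrary to the above.

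Each $L_k$ is linked to $C_{k-1}$, and every candidate of $V_r$ is linked to $C_{r-1}$ or $C_0$. So $L_1,C_1,\dots,L_{r-1},C_{r-1},L_r$ is a zt-whip with target $C_0$, a contradiction. qed.

*C. Unfolding an unsolvable instance*

A language has *bounded width* if a Datalog program recognises its unsolvable instances [13]. This holds for the language of Theorem 4. Indeed, use one predicate for each of the statements "$(x,a)$ is eliminated", "$(y,b)$ is excluded in the trial of $(x,a)$" and "$(y,b)$ is asserted in that trial". BRT and T&E then become finitely many sound Datalog rules, each with at most three variables.

A *closed walk at x* is a sequence of variables $x=x_0,x_1,\dots,x_r=x$, with $r\ge2$, together with a constraint on each pair $x_{i-1}\ne x_i$. Given sets of values $\Delta_y$, a value $a$ *returns* along this walk if there are values $a_i\in\Delta_{x_i}$, with $a_0=a_r=a$, satisfying these $r$ constraints. We write the concatenation of walks as a product.

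***Kozik's theorem on jpq-consistency [9]: in an instance of a language of bounded width, let each variable x have a non-empty set $\Delta_x$ of values satisfying its local constraints. The instance has a solution provided that:***

***(i) for each constraint on two different variables x and y, taken in either order, each value of $\Delta_x$ is allowed with some value of $\Delta_y$;***

***(ii) for any closed walks p and q at a variable x, there is a j ≥ 0 such that every value of $\Delta_x$ returns along $(pq)^jp$.***

(The algebraic formulation takes the $\Delta_x$ to be subalgebras of a core. Conditions (i) and (ii) are preserved by retracting onto the core and then passing to generated subalgebras, which gives the form above.)

Definition: an *unfolding* of an instance $I$ is an instance $J$ whose variables are the vertices of a graph and are mapped to variables of $I$. Each variable carries the local constraints of its image. Each edge joins variables with different images and carries all the constraints of $I$ between these images. There are no other constraints.

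***Lemma 6: an unsolvable instance I of a finite binary language of bounded width has an unsolvable unfolding whose graph is a cactus, each cycle of which is mapped onto a closed walk of the form $(pq)^5p$.***

Proof: we unfold a derivation, as is usual for Datalog [13]. Start with the sets $\Delta_x$ allowed by the local constraints. As long as none is empty, Kozik's theorem provides a value that violates (i) or does not return along some $(pq)^5p$. Delete it. Eventually some $\Delta_x$ is empty.

During this process we maintain, for each $x$, an unfolding $J_x$ with a graph of the required kind. It has a marked variable, mapped to $x$, whose value lies in $\Delta_x$ in every solution of $J_x$. Initially $J_x$ has one variable.

If a value of $x$ is deleted by (i) because of $y$, take disjoint copies of $J_x$ and $J_y$ and join their marked variables by an edge. If it is deleted because of a walk $x_0,\dots,x_r$, take disjoint copies of $J_{x_0},\dots,J_{x_{r-1}}$ and join their marked variables in a cycle.

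In both cases, keep the mark of the first copy. No solution gives it the deleted value, so the result can serve as the new $J_x$. When $\Delta_x$ becomes empty, $J_x$ is unsolvable. qed.

*D. Proof of Theorem 4*

Suppose that, on an unsolvable instance $I$, BRT and zt-whips stop in a state $K$ without $\bot$. Then $K$ satisfies the hypothesis of Lemma 5.

Take $J$ from Lemma 6, and let $K^*$ consist of the labels of $J$ whose images are in $K$. On two adjacent variables of $J$, the candidates, the links and the relation $\Rightarrow$ are the same as on their images. Hence $K^*$ is stable. It also contains the initial state of $J$.

By hypothesis, BRT and T&E refute $J$. If T&E eliminated no candidate in $K^*$, monotonicity would keep that whole refutation inside $K^*$. So Lemma 4 applies to $K^*$.

A braid of length 1 would be mapped to a zt-whip in $K$. We thus have a braid, with target $Z\in V_0$, whose dependency graph is a cycle of $J$ made of two paths from $V_0$ to $V_m$. Along each path, $Z$ and the right-linking candidates form a $\Rightarrow$-path, which we call an *arm*. Every candidate of $V_m$ is linked to the last label of one of the two arms.

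The cycle is mapped onto a walk $(pq)^5p$ at some variable $x$. It therefore consists of eleven *blocks*, each a copy of $p$ or of $q$. A variable of the cycle lies in at most two of the five segments $pq$. One of these segments thus contains neither $V_0$ nor $V_m$, and is crossed entirely by one arm. Orient the cycle in the direction of that arm.

The arm has a label at each of the three endpoints of the two blocks of this segment. Their images all belong to $x$, so by Lemma 5 they are the same label $B$. Consequently *every* block of the cycle, being a copy of one of these two, can be crossed in the chosen direction by a $\Rightarrow$-path from a copy of $B$ to a copy of $B$.

Follow the arm from $Z$ to this segment, then continue block after block until $V_0$ is reached again. Apply Lemma 5 to the image of this $\Rightarrow$-path. It shows that the path ends at $Z$ and that consecutive labels on it are unlinked candidates.

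We have thus chosen a candidate in each variable of the cycle, with $Z$ in $V_0$, so that neighbouring choices are unlinked. By the definition of $\Rightarrow$, such a choice must agree with both arms. The candidate chosen in $V_m$ is then linked to the last label of neither arm, a contradiction. qed.

*E. Comments on the theorem*

Bounded width alone would not be a sufficient hypothesis. Take 2-colouring with each colour split into two interchangeable values. This language has bounded width, but on an odd cycle no trial produces a Single, so even T&E fails.

Theorem 4 concerns the refutation of all the unsolvable instances of a language. It does not say that whips reproduce each individual T&E elimination, nor that they solve every Sudoku puzzle solved by T&E. For single instances, Theorems 1 and 2 apply.

## VIII. CONCLUSION

The equivalence between braids and T&E survives strong continuity requirements. In any finite CSP, $s$ strands per sequence and depth $d$ cover all trials of size up to $s\,d(d+1)/2+d$. For the basic rules this threshold is exact, and the cost in length is known up to a constant in the exponent. When T&E refutes all the unsolvable instances of a finite binary language, ordinary whips already do so. Our extremal instances are not Sudoku grids and their domains grow with $sd$; the exact depth needed for Sudoku, or for a fixed domain size, is not settled here.
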